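# Scheduling in a Quantum Switch: Backlog Bounds for Every Memory Size and Decoherence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum switch serves requests by fusing link-level entanglements, which wait in memories of size $B$ and decohere. Bhambay, Vasantam and Walton proved that their Average Reward Entanglement (ARE) policies are asymptotically throughput optimal. We strengthen this to a backlog bound. Consider a switch with $L$ links, a finite schedule set, bounded i.i.d. arrivals and known link parameters. We give one policy whose mean backlog is $O(\epsilon^{-1}\min\{B,\epsilon^{-L}\})$ whenever the unknown request rates have slack $\epsilon$. The constant depends neither on $B$ nor on the decoherence rates. Conversely, for each even $L\ge4$ there is a topology on which, for large $B$, small $\epsilon$ and suitable rates, every policy has backlog $\Omega(\epsilon^{-1}\min\{B,\epsilon^{1-L/2}\})$. We also show that ARE, implemented through its Bellman equation, is throughput optimal for every fixed update period, but can have backlog $\Omega(\epsilon^{-2})$ when $B=1$.

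## 1 Introduction

Key distribution, distributed quantum computing and quantum sensing all consume entanglement shared between distant users. A quantum switch supplies it. Each link of the switch generates link-level entanglements (LLEs). A request is served by a *swap*, a joint measurement of one LLE from each link that the request names. Unused LLEs wait in a finite memory, where they may decohere. There are thus queues on both sides of the switch, and each schedule affects which schedules are available later.

In a classical switch, MaxWeight [3] stabilizes the whole interior of the capacity region. Quantum switches were first studied with LLEs that live for one slot [4], with LLEs that never decohere [5], and with decoherence on two small topologies [6]. Bhambay, Vasantam and Walton [1] treated a general topology. They found its capacity region and showed that MaxWeight can fail to achieve it. Their ARE policy solves a queue-weighted Markov decision process (MDP) every $\tau$ slots. Their main theorem says that, for each $\epsilon>0$, a large enough $\tau$ stabilizes all request rates with slack $\epsilon$.

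The same authors later obtained full throughput optimality, in a more general model, with a queue-dependent update period [2]. Srikant [7] gave a polynomial-time policy that achieves a fraction of the capacity region for bipartite requests. Frame-based MDP schedulers had appeared earlier in wireless networks [8, 9]. Neely and Supittayapornpong [9] force renewals at rate $\phi$, lose $O(\phi)$ in performance, and bound queues by $O(1/(\phi\epsilon))$.

The analysis in [1] gives no queue-length bound, and delay guarantees are left there as a future direction. Its mixing estimate rests on all stored LLEs decohering in the same slot, an event that becomes very unlikely as memories improve. This paper asks: how long must the request queues be, if nothing is assumed about the size or the coherence time of the memories?

### 1.1 Our contributions

We use the model of [1] with a finite schedule set. Constants in this list depend on the topology and on the bound on arrivals per slot.

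1. We give a throughput optimal policy, the *shadow scheduler*, with mean backlog $O(\epsilon^{-1}\min\{B,\epsilon^{-L}\})$. It knows the link parameters, but not the request rates or $\epsilon$. In particular its backlog is $O(\epsilon^{-L-1})$ however large the memories are and however slowly the LLE process mixes. We know of no earlier bound for general switches that is uniform in these quantities.
2. For each even $L\ge4$, large $B$ and small $\epsilon$, we construct switches of one fixed topology on which every policy has backlog $\Omega(\epsilon^{-1}\min\{B,\epsilon^{1-L/2}\})$. For that topology the worst-case order is exactly $B/\epsilon$ when $B\le\epsilon^{1-L/2}$. Any bound that is uniform in $B$ needs an exponent that grows linearly with $L$.
3. We show that ARE, implemented through its Bellman equation, is throughput optimal for every fixed $\tau$, including $\tau=1$. We also give switches with $B=1$ on which its backlog is $\Omega(\epsilon^{-2})$ for every $\tau$, while the shadow scheduler has backlog $O(\epsilon^{-1})$.

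Several of our tools have precedents. Imitating a simulated system is used for restless bandits in [10]. Our resampling step is a lifted Metropolis move [11, 12]. Keeping a discrepancy vector in a fixed distribution is an idea from online discrepancy theory [13]. Correcting a test function with the solution of a Poisson equation is classical; see [14] for a recent use in queueing.

### 1.2 Organization

Section 2 defines the model and Section 3 the policies. Section 4 states the results. Section 5 proves the upper and lower bounds. The results on ARE are proved in the appendices.

## 2 System Model and Dynamics

### 2.1 Basic Notation

We write $[x]_+=\max\{x,0\}$. Vector inequalities are componentwise, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are vector norms. For a random variable, $\|W\|_{L^3}=(\mathbb E|W|^3)^{1/3}$.

### 2.2 Switch Topology

There are $L$ links and $R$ request types. A swap of type $r$ uses one LLE from each link of a nonempty set $\mathcal L_r$, and succeeds with probability $\gamma_r\in(0,1]$. The numbers of swaps in a slot form a vector $n$ in a finite set $\mathcal N\subset\mathbb Z_+^R$. This set is monotone: it contains every nonnegative integer vector below one of its elements. The schedule $n$ uses
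$$\sigma_l(n)=\sum_{r:\,l\in\mathcal L_r}n_r$$
LLEs of link $l$. The *topology* consists of the sets $\mathcal L_r$ and $\mathcal N$. We fix $\kappa\ge1$ with $\|n\|_1\le\kappa$ on $\mathcal N$.

Each link stores at most $B$ LLEs, where $1\le B<\infty$. In each slot, every unused LLE of link $l$ decoheres independently with probability $d_l\in(0,1]$.

### 2.3 Quantum Switch Dynamics

In slot $t$, link $l$ generates $a_l(t)$ LLEs and $a_r(t)$ requests of type $r$ arrive. These are independent i.i.d. sequences with values in $\{0,\dots,a\}$, where $a\ge1$. Their means are $\lambda_l$ and $\lambda_r$, and $\lambda$ denotes the vector of request rates.

Let $Z(t)$ count the LLEs present after generation, and let $Q(t)$ count the waiting requests. The switch chooses $n(t)\in\mathcal N$ with $\sigma(n(t))\le Z(t)$, which leaves $Y(t)=Z(t)-\sigma(n(t))$. Then
$$
\begin{aligned}
Z_l(t+1)&=\min\{B,\ \mathrm{Bin}(Y_l(t),1-d_l)+a_l(t+1)\},\\
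Q_r(t+1)&=[Q_r(t)-\hat n_r(t)]_++a_r(t),\qquad \hat n_r(t)\sim\mathrm{Bin}(n_r(t),\gamma_r).
\end{aligned}\tag{1}
$$
As under ARE in [1], a swap may be made when its request queue is empty. We write $P(z'\mid z,n)$ for the transition kernel of $Z$.

## 3 A Scheduling Scheme with Small Backlog

### 3.1 Scheduling Policies

A policy may use the past and private randomness. From a given initial state, its *backlog* is
$$\overline Q=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\|Q(s)\|_\infty .$$
A policy is *positive recurrent* if the switch and the policy's memory form a countable Markov chain that reaches a fixed finite set in finite expected time from every state.

The queues have bounded increments. Hence $\overline Q<\infty$ implies $\mathbb EQ(t)/t\to0$, and so the long-run service rate of each type $r$ is at least $\lambda_r$.

### 3.2 Capacity Region

Let $\mathcal O$ be the polytope of probability distributions $\nu$ on feasible pairs $(z,n)$ such that
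$$\sum_{n'}\nu(z',n')=\sum_{z,n}\nu(z,n)P(z'\mid z,n)\qquad\text{for all }z'.$$
These are the stationary laws of the request-agnostic policies of [1]. Under any policy, every limit point of the time-averaged law of $(Z(t),n(t))$ lies in $\mathcal O$. Put
$$s_r(\nu)=\gamma_r\mathbb E_\nu n_r,\qquad \mu_l=\mathbb E_\nu[z_l-\sigma_l(n)].$$
Taking means in (1) gives
$$\mathbb E_\nu\sigma_l(n)+d_l\mu_l\le\lambda_l.\tag{2}$$

Following [1], $\mathcal C^\epsilon$ is the set of $\lambda\ge0$ such that $\lambda+\epsilon\mathbf 1\le s(\nu)$ for some $\nu\in\mathcal O$. It is empty unless $\epsilon\le\kappa$. A policy is *throughput optimal* if it is positive recurrent for all $\lambda\in\bigcup_{\epsilon>0}\mathcal C^\epsilon$.

### 3.3 The Average Reward Entanglement Scheduler

For weights $w\in\mathbb R_+^R$, consider the Bellman equation
$$g(w)+V(z,w)=\max_{n\in\mathcal N:\ \sigma(n)\le z}\Big\{\sum_rw_r\gamma_rn_r+\sum_{z'}P(z'\mid z,n)V(z',w)\Big\}.\tag{3}$$
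At each time $t$ divisible by $\tau$, ARE sets $w=Q(t)$. For the next $\tau$ slots it plays a maximizer in (3). Throughout, ARE means this implementation, with ties broken by a fixed deterministic rule.

### 3.4 The Shadow Scheduler

A stationary policy may have the right service rates and still neglect one request type for a very long time. Our scheduler simulates such a policy in a *shadow* switch and copies its swaps. Whenever the shadow's service strays too far from that of an i.i.d. sequence, the shadow is moved to a fresh state.

Define
$$D=2R+a,\qquad \varphi(T)=\min\{\sqrt{BT},\ T^{(L+1)/(L+2)}\}.$$
The scheduler also uses the constants $C_1$ of Lemma 2 and $C_2$ of Proposition 2. They depend only on $L,R,\kappa,a$.

**Rounds.** A round has parameters $\nu\in\mathcal O$ and an integer $M\ge1$. It starts by drawing, independently, a shadow pair $(\tilde z,\tilde n)\sim\nu$ and a counter $X$ uniform on the box $\{0,\dots,M-1\}^R$. Each slot has three steps.

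1. Draw $(z',n')\sim\nu$ independently. If $X+n'-\tilde n$ is in the box, it becomes the new counter. Otherwise keep $X$ and replace $(\tilde z,\tilde n)$ by $(z',n')$. We call this replacement a *jump*.
2. Go through the swaps of $\tilde n$ in a fixed order. Make each one in the real switch if all its links still hold an LLE. Otherwise *skip* it, and *blame* one of its empty links. The resulting schedule lies in $\mathcal N$ by monotonicity.
3. Couple the next real and shadow states as follows. Both switches receive the same new LLEs, and on each link their $i$-th remaining LLEs share a decoherence coin. After observing the next real state, draw the next $\tilde z$ from its conditional law under this coupling. Then draw $\tilde n\sim\nu(\cdot\mid\tilde z)$.

**Frames.** A frame has a target $\nu$ and a length $T$. Choose the least integer $M\ge1$ that minimizes
$$F(M)=M+\frac TM\Big(1+\sum_{l:\ \mu_l<DM}\mu_l\Big),\tag{4}$$
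and put $J=\lceil2C_1F(M)\rceil$. Run rounds with parameters $(\nu,M)$ until $T$ slots have passed. A round ends after the slot in which its number of skips reaches $J$.

**Cycles.** Let $K=4C_2$. At the start of a cycle, compute $x=K+\|Q\|_\infty$ and
$$\theta(x)=\varphi^{-1}(x/K)=\max\{(x/K)^2/B,\ (x/K)^{(L+2)/(L+1)}\}\ge1.$$
The cycle length is the largest $T=2^k-1$ with $T\le\theta(x)$. Thus $\theta(x)/3\le T\le\theta(x)$.

The cycle consists of frames of lengths $1,2,\dots,2^{k-1}$. In each frame, let $\hat\lambda$ be the empirical request rate of the preceding frame, with $\hat\lambda=0$ in the first. The frame's target is a solution, chosen by a fixed rule, of the linear program
$$\max_{\nu\in\mathcal O}\ \min_r\,(s_r(\nu)-\hat\lambda_r).\tag{5}$$
Cycles follow one another, and the scheduler remembers nothing between them. Like the MDP (3), the program (5) has size exponential in $L$.

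## 4 Main Results

### 4.1 Backlog of the Shadow Scheduler

**Theorem 1.** *There is a constant $C$, bounded by a universal polynomial in $L,R,\kappa,a$, with the following property. For every switch of Section 2, every $\epsilon>0$, every $\lambda\in\mathcal C^\epsilon$ and every initial state, the shadow scheduler is positive recurrent and*
$$\overline Q\le\frac C\epsilon\min\Big\{B,\ \Big(\frac C\epsilon\Big)^{L}\Big\}.$$

The main theorem of [1] chooses a policy for each $\epsilon$ and concludes positive recurrence. Here one policy serves every $\epsilon$, and no mixing time or decoherence rate enters the bound.

### 4.2 A Lower Bound for All Policies

**Theorem 2.** *Let $m\ge2$. There are a topology with $L=2m$ links, a bound $a$ and a constant $c>0$, all depending only on $m$, with the following property. For every $B\ge1/c$ and $0<\epsilon\le c$, there are link parameters and request arrivals with $\lambda\in\mathcal C^\epsilon$ under which every policy has*
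$$\overline Q\ge\frac c\epsilon\min\{B,\ \epsilon^{-(m-1)}\}.$$

The policy may know $\lambda$. The construction uses deterministic LLE generation and swaps that always succeed. Its bound $a$ grows quickly with $m$.

### 4.3 Stability and Backlog of ARE

**Theorem 3.** *For every switch of Section 2 and every $\tau\ge1$, ARE is throughput optimal. On $\mathcal C^\epsilon$ it has $\overline Q\le C'/\epsilon$, where $C'$ depends on $\tau$ and on the switch, including $B$ and the $d_l$.*

Unlike the constant in Theorem 1, $C'$ cannot be made independent of the link parameters.

**Theorem 4.** *There is a universal $c>0$ such that, for every $0<\epsilon\le c$, some switch with $L=R=\kappa=4$, $B=a=1$ and $\lambda\in\mathcal C^\epsilon$ has $\overline Q\ge c/\epsilon^2$ under ARE for every $\tau$.*

## 5 Proofs of Main Results

### 5.1 Upper Bound: Proof of Theorem 1

In this subsection, $C$ denotes constants bounded by universal polynomials in $L,R,\kappa,a$. Statements about a round, frame or cycle hold conditionally on the history before it. In Lemmas 1 and 2, the round is allowed to run forever.

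#### 5.1.1 Stationarity of the shadow

Let $X(t)$ and $\tilde n(t)$ be the values after step 1 of slot $t$. Whether or not a jump occurs,
$$X(t)-X(t-1)=n'(t)-\tilde n(t).\tag{6}$$

**Lemma 1.** *Before and after step 1 of every slot, $X$ is uniform on the box, $(\tilde z,\tilde n)$ has law $\nu$, and the two are independent. Given the shadow pair before step 1 and the pair $(z',n')$, a jump has probability at most $2\kappa/M$.*

*Proof.* Write $y=(z,n)$ and $y'=(z',n')$. Let $I(x,y,y')=(x+n'-n,y',y)$ if $x+n'-n$ is in the box, and $I(x,y,y')=(x,y,y')$ otherwise. Then $I$ is an involution, and it preserves the weight $M^{-R}\nu(y)\nu(y')$. Step 1 applies $I$ and then exchanges the last two coordinates. It therefore preserves the product law.

Given everything up to step 2, step 3 moves the shadow by the kernel $P$, whatever the real state is. Since $\nu\in\mathcal O$, this also preserves the product law. The first claim follows by induction.

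A uniform point leaves the box under the shift $n'-\tilde n$ with probability at most $\|n'-\tilde n\|_1/M\le2\kappa/M$. ∎

#### 5.1.2 Skipped swaps

Call link $l$ *light* if $\mu_l<DM$, and *heavy* otherwise. A jump costs few LLEs on a light link. A heavy link can afford a stock that absorbs the movements of the counter, so it need not follow the shadow's state at all.

**Lemma 2.** *For all $\nu$, $M$ and $T$, the expected number of skips in the first $T$ slots of a round is at most $C_1F(M)$, where $C_1$ is polynomial in $L,R,\kappa,a$.*

*Proof.* Let $b_l(t)$ be the number of skips blamed on link $l$ in slot $t$.

*Light links.* Follow the deficit $[\tilde z_l-Z_l]_+$, updating both switches after each swap. A swap made in both switches leaves the deficit unchanged, and a skip cannot increase it. A skip blamed on $l$ reduces it by one, because the real link is empty and the shadow link is not. The coupled decoherence, generation and truncation of step 3 cannot increase it. A jump increases it by at most $z'_l$.

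The deficit starts at no more than $\tilde z_l$, and $\mathbb E_\nu z_l\le\mu_l+\kappa$. By Lemma 1,
$$\mathbb E\sum_{t<T}b_l(t)\le(\mu_l+\kappa)\Big(1+\frac{2\kappa T}M\Big)\le C\Big(M+\frac TM(1+\mu_l)\Big).$$

*Heavy links.* Put $h=RM$ and $\psi(u)=[h-u]_+^2$. Define
$$U(t)=Y_l(t)-\sigma_l(X(t)),\qquad \hat U(t)=Z_l(t)-\sigma_l(n'(t))-\sigma_l(X(t-1)).$$
Note that $0\le\sigma_l(X)\le h$. The real switch uses at most $\sigma_l(\tilde n(t))-b_l(t)$ LLEs of link $l$, so (6) gives $U(t)\ge\hat U(t)+b_l(t)$. If $b_l(t)>0$, then $Y_l(t)=0$ and $U(t)\le0$. In all cases, therefore,
$$\psi(U(t))+2h\,b_l(t)\le\psi(\hat U(t)).\tag{7}$$

Let $\mathcal G$ be the history up to step 2 of slot $t-1$. We claim that
$$\mathbb E[\psi(\hat U(t))\mid\mathcal G]\le\psi(U(t-1))+C.\tag{8}$$

Suppose first that $U(t-1)\le h$. Then $Y_l(t-1)+a\le2RM+a\le\mu_l\le B$, so the memory cannot overflow. The increment $\zeta=\hat U(t)-U(t-1)$ equals $a_l(t)-\sigma_l(n'(t))$ minus the number of decohered LLEs. That number is binomial with mean at most $d_l\mu_l\le a$. Hence $\mathbb E[\zeta^2\mid\mathcal G]\le C$, and $\mathbb E[\zeta\mid\mathcal G]\ge0$ by (2). Now (8) follows from $\psi(u+\zeta)\le\psi(u)+\psi'(u)\zeta+\zeta^2$ and $\psi'\le0$.

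If $U(t-1)>h$, lower $Y_l(t-1)$ until $U(t-1)=h$. This decreases $Z_l(t)$ stochastically, so it can only increase the left side of (8). The right side is unchanged, and the first case applies.

Sum (7) and (8) over $1\le t<T$. Since $\psi(U(0))\le4h^2$ and $b_l(0)\le\kappa$,
$$\mathbb E\sum_{t<T}b_l(t)\le\kappa+2h+\frac{CT}{2h}\le C\Big(M+\frac TM\Big).$$
Adding the bounds for all links proves the lemma. ∎

The next lemma removes the dependence on $B$. It places $M$ in a gap between the scales of the links.

**Lemma 3.** *For all $\nu$ and $T\ge1$, we have $\min_MF(M)\le C\varphi(T)$.*

*Proof.* Since $\mu_l\le B$, the choice $M=\lceil\sqrt{BT}\rceil$ gives $F(M)\le(L+3)\sqrt{BT}$.

Next let $\rho=T^{1/(L+2)}$ and $M_j=\lceil\rho^j\rceil$. The $L+1$ intervals $[DM_{j-1},DM_j)$, $1\le j\le L+1$, are disjoint. One of them therefore contains no $\mu_l$. For this $j$, every link that is light at $M=M_j$ has $\mu_l<DM_{j-1}\le2D\rho^{j-1}$. Thus
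$$F(M_j)\le2\rho^{L+1}+T\rho^{-j}(1+2LD\rho^{j-1})\le(3+2LD)\,T^{(L+1)/(L+2)}.\qquad∎$$

#### 5.1.3 Frames and cycles

**Proposition 1.** *In a frame with target $\nu$ and length $T$, let*
$$\Delta=\max_r\max_{I}\sum_{t\in I}\big(s_r(\nu)-\hat n_r(t)\big),$$
*where $I$ ranges over the intervals of the frame, including the empty one. Then $\|\Delta\|_{L^3}\le C\varphi(T)$.*

*Proof.* Write
$$s_r-\hat n_r=(s_r-\gamma_rn'_r)+(\gamma_rn_r-\hat n_r)+\gamma_r(n'_r-\tilde n_r)+\gamma_r(\tilde n_r-n_r).$$
The first two terms are martingale differences bounded by $\kappa$. By the maximal Azuma–Hoeffding inequality, they contribute at most $C\sqrt T\le C\varphi(T)$ to $\|\Delta\|_{L^3}$.

Over any interval within one round, the third term sums to at most $M$ by (6). The fourth sums to at most $J+\kappa$. By Lemma 2 and Markov's inequality, each round reaches $J$ skips within $T$ slots with conditional probability at most $1/2$. So the number $G$ of rounds in the frame satisfies $\mathbb P(G>i)\le2^{-i}$. The last two terms contribute at most $\|G\|_{L^3}(M+J+\kappa)\le CF(M)$, and Lemma 3 completes the proof. ∎

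**Proposition 2.** *There is $C_2\ge\kappa$, polynomial in $L,R,\kappa,a$, with the following property. For a cycle of any length $T=2^k-1$ that starts at time $0$, there is a random variable $W\ge0$ with $\|W\|_{L^3}\le C_2\varphi(T)$ and*
$$\|Q(t)\|_\infty\le\big[\|Q(0)\|_\infty-\epsilon t\big]_++W,\qquad0\le t\le T.$$

*Proof.* Consider the frame of length $2^j$. Let $\nu_j$ be its target, $\Delta_j$ its variable from Proposition 1, and $e_j=\|\hat\lambda-\lambda\|_\infty$ its estimation error. Since $\lambda\in\mathcal C^\epsilon$, the value of (5) is at least $\epsilon-e_j$. Hence $s_r(\nu_j)\ge\lambda_r+\epsilon-2e_j$ for all $r$.

Let $A_j$ be the largest sum of $a_r(t)-\lambda_r$ over types $r$ and intervals of the frame, including the empty one. The maximal Hoeffding inequality bounds the $L^3$ norms of $A_j$ and $2^je_j$ by $C2^{j/2}$. Put
$$W=a+\sum_{j<k}\big(A_j+\Delta_j+2^{j+1}e_j\big).$$
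As $\varphi(2t)\ge\sqrt2\,\varphi(t)$, we have $\|W\|_{L^3}\le C\varphi(T)$.

Every interval $I$ of the cycle now satisfies
$$\sum_{u\in I}(a_r(u)-\hat n_r(u))\le W-a-\epsilon|I|.$$
By iterating (1), $Q_r(t)$ is the largest of $Q_r(0)+\sum_{u=0}^{t-1}(a_r(u)-\hat n_r(u))$ and the quantities $a_r(s-1)+\sum_{u=s}^{t-1}(a_r(u)-\hat n_r(u))$ for $1\le s\le t$. The result follows. ∎

#### 5.1.4 Drift across cycles

Set
$$x_*=\frac{3K^2}\epsilon\min\Big\{B,\Big(\frac{3K}\epsilon\Big)^L\Big\}.$$
Since $K\ge4\kappa\ge4\epsilon$, we have $x_*\ge4K$. Consider a cycle that starts with value $x$, and let $x'$ be the value at the start of the next cycle. Proposition 2 gives $\|W\|_{L^3}\le x/4$.

If $x\ge x_*$, the formula for $\theta$ gives $\epsilon T\ge\epsilon\theta(x)/3\ge x$. Then $x'\le K+W$, so $\|x'/x\|_{L^3}\le1/2$. In every case $x'\le x+W$, so $\|x'/x\|_{L^3}\le5/4$.

Let $\Psi(x)=x\theta(x)$. It is the maximum of two monomials with exponents in $[2,3]$, so $\Psi(ux)\le(u^2+u^3)\Psi(x)$ for $u\ge0$. Also $\Psi(x)\le3xT$. Therefore
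$$\mathbb E\Psi(x')\le\tfrac12\Psi(x)+4\Psi(x)\mathbf 1\{x<x_*\}\le\tfrac12\Psi(x)+12x_*T\,\mathbf 1\{x<x_*\}.\tag{9}$$

For $x\ge x_*$, the drift of $\Psi$ is at most $-\Psi(x)/2\le-T$. Hence the expected number of slots until a cycle starts with $x<x_*$ is finite. There are finitely many such starting states, which proves positive recurrence.

Let $x_0,x_1,\dots$ be the values at successive cycle starts. Sum (9) over the cycles that start before time $t$. Their number is a bounded stopping time, and those with $x_i<x_*$ have total length at most $t+\theta(x_*)$. We obtain
$$\mathbb E\sum_i\Psi(x_i)\le2\Psi(x_0)+24x_*\big(t+\theta(x_*)\big).$$
The conditional expectation of the sum of $\|Q\|_\infty$ over one cycle is at most $T(x+\mathbb EW)\le\frac54\Psi(x)$. Dividing by $t$ gives $\overline Q\le30x_*$. This proves Theorem 1. ∎

### 5.2 Lower Bound: Proof of Theorem 2

The links form $m$ pairs, called levels. A level needs a working stock of LLEs while it is active, and it cannot afford to keep that stock all the time. Its activity must therefore come in long bursts. These bursts force the next level to hold a much larger stock, and the argument repeats.

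#### 5.2.1 The switch

Let $\eta_0=1/2$, $\eta_j=(\eta_{j-1}/8)^2$ and $N=\lceil6/\eta_m\rceil$. Level $j\in\{1,\dots,m\}$ has links $u_j$ and $v_j$. Every link generates exactly $N$ LLEs per slot.

There are *modes* $i\in\{0,\dots,m+1\}$. Define
$$x_j(i)=(N+1)\mathbf 1\{i\le j-1\}-\mathbf 1\{i\le j\},\qquad c_{i,u_j}=N-x_j(i),\qquad c_{i,v_j}=N+x_j(i).$$
Thus $x_j(i)$ is $N$ for $i<j$, is $-1$ for $i=j$, and is $0$ for $i>j$.

For each pair $(i,l)$ with $c_{i,l}>0$ there is a request type $(i,l)$. It uses only link $l$ and has success probability one. A schedule may serve the types of only one mode $i$, with $n_{i,l}\le c_{i,l}$. We assign the empty schedule to mode $m+1$. This topology depends only on $m$, and we take $a=2N$.

Put $\alpha_j=(N+1)^{j-m-1}$ for $0\le j\le m+1$, and set $p_0=\alpha_0$ and $p_i=\alpha_i-\alpha_{i-1}$. Fix
$$\beta=\min\Big\{\frac{\alpha_0}{10(m+2)},\ \frac1{30N},\ N^2\alpha_m^4\Big\}.$$
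For integers $\rho_1,\dots,\rho_m$ in $[1/\beta,\beta/\epsilon]$, define
$$T_0=1,\qquad T_j=(N+1)\rho_jT_{j-1},\qquad H_j=NT_{j-1}.$$
Both links of level $j$ have decoherence probability $1/T_j$. Note that $1/(2\rho_j)\le H_j/T_j\le1/\rho_j$.

Take $\rho_m=\lfloor\beta/\epsilon\rfloor$. Let $\rho_1=\dots=\rho_{m-1}$ be the largest integer at most $\beta/\epsilon$ for which $2H_m\le B$. For large $B$ and small $\epsilon$ these integers are at least $1/\beta$, and
$$T_m\ge\frac{c'}\epsilon\min\{B,\epsilon^{-(m-1)}\}\tag{10}$$
with $c'>0$ depending only on $m$.

For any policy, let $S_j(t)=Y_{u_j}(t)+Y_{v_j}(t)$ be the *stock* of level $j$. Let its *waste* $\omega_j(t)\ge0$ be $2N$ minus the number of its LLEs used in slot $t$. Let its *loss* $\ell_j(t)$ count its LLEs that decohere or overflow between the swaps of slots $t-1$ and $t$. Then
$$S_j(t)-S_j(t-1)=\omega_j(t)-\ell_j(t).\tag{11}$$
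The stock is bounded, so waste and loss have the same long-run rate.

#### 5.2.2 The request rates

We define words of modes recursively. Let $\mathbf w_0=(0)$. To form $\mathbf w_j$, follow $\mathbf w_{j-1}$ by $H_j$ copies of mode $j$, and repeat the result $\rho_j$ times. The word $\mathbf w_j$ has length $T_j$.

The reference policy starts with no stored LLEs. It repeats forever the word formed by $\mathbf w_m$ followed by $NT_m$ copies of mode $m+1$. In mode $i$ it makes $\min\{c_{i,l},Z_l\}$ swaps on each link $l$. Copies of $\mathbf w_j$ fill a fraction $\alpha_j$ of the time, and mode $i$ has frequency $p_i$.

Along this sequence, the partial sums of $x_j$ stay in $[0,H_j]$. By comparison with the Lindley recursion with increments $\pm x_j$, each link of level $j$ has $Y_l\le H_j$. Since $H_j+N\le B$, nothing overflows.

During one copy of $\mathbf w_j$, such a link loses at most $H_j$ LLEs in expectation. Between consecutive copies we have $x_j=0$, so it loses at most $H_j$ more. The waste rate of level $j$ is therefore at most $4\alpha_jH_j/T_j\le4\beta$.

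Let $\nu\in\mathcal O$ be a limit point of the time-averaged laws under this policy, and set $\lambda=s(\nu)-\epsilon\mathbf 1$. Each level has at most $2(m+2)$ types, and $2(m+2)\epsilon\le\alpha_jH_j/T_j$. Hence
$$\lambda_{i,l}\ge p_ic_{i,l}-5\beta>0,\qquad 2N-\sum_{(i,l):\ l\in\{u_j,v_j\}}\lambda_{i,l}\le\frac{5\alpha_jH_j}{T_j}.\tag{12}$$
In particular $\lambda\in\mathcal C^\epsilon$. Let the arrivals of each type $r$ take values in $\{\lfloor\lambda_r\rfloor,\lceil\lambda_r\rceil\}$.

#### 5.2.3 Bursts propagate through the levels

Take any policy with $\overline Q<\infty$. Divide time into consecutive *$j$-blocks* of length $T_j$. These partitions are nested. Write $\langle\cdot\rangle$ for a long-run average of expectations, over slots or over blocks. We use finitely many averages of bounded quantities, so we may take them all along one sequence of horizons on which they converge.

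Every type is served at rate at least its arrival rate. Also $\mathbb E\ell_j(t)\ge\mathbb ES_j(t-1)/T_j$. By (11) and (12),
$$\langle\omega_j\rangle=\langle\ell_j\rangle\le5\alpha_jH_j/T_j,\qquad\langle S_j\rangle\le5\alpha_jH_j.\tag{13}$$

Let $f_j$ be the fraction of slots of a $j$-block whose mode is at most $j$. By (12), mode $i$ has frequency at least $p_i-5\beta$. The frequencies sum to one, so
$$\alpha_j/2\le\langle f_j\rangle\le2\alpha_j.$$
We measure burstiness by $\chi_j=\langle f_j^2\rangle/\alpha_j$.

**Lemma 4.** *For $1\le j\le m$, we have $\chi_{j-1}\le3/N+4\sqrt{\chi_j}$.*

*Proof.* Fix a $j$-block. Let $S^*$ be the maximum of $S_j$ over the block and the slot before it. By (11), $S^*$ is at most the average of $S_j$ over the block plus the block's total waste and loss. So (13) gives $\langle S^*\rangle\le15\alpha_jH_j$. Put $y=\min\{1,S^*/H_j\}$. Then $\langle y^2\rangle\le15\alpha_j$.

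Let $i(t)$ be the mode of slot $t$. We have $Y_{v_j}(t)-Y_{v_j}(t-1)\le-x_j(i(t))+\omega_j(t)$, and $Y_{v_j}\ge0$. Every interval $I$ of the block therefore satisfies
$$\sum_{t\in I}x_j(i(t))\le S^*+\omega_j(I),\tag{14}$$
where $\omega_j(I)$ is the total waste in $I$.

First let $I$ be one of the $(j-1)$-blocks inside the block. The left side of (14) is at least $(Nf_{j-1}-1)T_{j-1}$. As $f_{j-1}\le1$, this gives $f_{j-1}\le1/N+y+\omega_j(I)/H_j$.

Multiply by $f_{j-1}$ and average. Let $\bar f$ be the mean of $f_{j-1}$ over the $(j-1)$-blocks inside the $j$-block. By (13), $\langle\omega_j(I)\rangle/H_j\le10\alpha_{j-1}/\rho_j$. Hence
$$\langle f_{j-1}^2\rangle\le\frac{2\alpha_{j-1}}N+\langle\bar fy\rangle+\frac{10\alpha_{j-1}}{\rho_j}.$$

Next let $I$ be the whole block. Now (14) reads $(N+1)\bar f\le f_j+(S^*+\omega_j(I))/T_j$. By the Cauchy–Schwarz inequality and $\alpha_j=(N+1)\alpha_{j-1}$,
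$$\langle\bar fy\rangle\le\frac{\sqrt{\langle f_j^2\rangle\langle y^2\rangle}+20\alpha_j/\rho_j}{N+1}\le\alpha_{j-1}\Big(\sqrt{15\chi_j}+\frac{20}{\rho_j}\Big).$$
Combine the last two displays and use $30/\rho_j\le1/N$. ∎

Since $f_0\in\{0,1\}$, we have $\chi_0\ge1/2=\eta_0$. Also $3/N\le\eta_{j-1}/2$ for all $j\le m$. Lemma 4 and induction give $\chi_m\ge\eta_m\ge6\alpha_m$. Consequently
$$\langle[f_m-2\alpha_m]_+\rangle\ge\langle f_m^2\rangle-2\alpha_m\langle f_m\rangle\ge2\alpha_m^2.\tag{15}$$

#### 5.2.4 From bursts to backlog

Take a type $r$ of mode $m+1$. By (12), $\lambda_r\ge N(1-2\alpha_m)$. In an $m$-block this type receives at most $N(1-f_m)T_m$ swaps. Its number of arrivals in the block has mean absolute deviation at most $\sqrt{T_m}$.

Let $G$ be the minimum of $NT_m$ and the value of $Q_r$ just after the block. By (15), and since $T_m\ge1/\beta$,
$$\langle G\rangle\ge2N\alpha_m^2T_m-\sqrt{T_m}\ge N\alpha_m^2T_m.$$
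The queue falls by at most $N$ per slot, so its sum over the next block is at least $G^2/(2N)$. Therefore
$$\overline Q\ge\frac{\langle G^2\rangle}{2NT_m}\ge\frac{N\alpha_m^4}2\,T_m.$$
With (10), this proves Theorem 2. ∎

## 6 Conclusion

For a fixed topology with bounded i.i.d. arrivals and known link parameters, full throughput is compatible with backlog polynomial in $1/\epsilon$, uniformly over memory sizes and decoherence rates. For even $L\ge4$, the best exponent valid for all topologies with $L$ links lies between $L/2$ and $L+1$. We have not determined its exact value. The shadow scheduler also requires an exponentially large linear program. It would be useful to combine its resampling step with efficient approximations such as that of [7].

## References

1. S. Bhambay, T. Vasantam and N. Walton. Optimal scheduling in a quantum switch. arXiv:2501.05380, 2025.
2. S. Bhambay, T. Vasantam and N. Walton. Markov decision processing networks. arXiv:2509.24541, 2025.
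3. L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control* 37, 1992.
4. T. Vasantam and D. Towsley. A throughput optimal scheduling policy for a quantum switch. *Proc. SPIE* 12015, 2022.
5. W. Dai, A. Rinaldi and D. Towsley. The capacity region of entanglement switching: stability and zero latency. *IEEE QCE*, 2022.
6. M. Zubeldia, P. R. Jhunjhunwala and S. T. Maguluri. Matching queues with abandonments in quantum switches: stability and throughput analysis. arXiv:2209.12324, 2022.
7. R. Srikant. LP-based algorithms for scheduling in a quantum switch. arXiv:2603.27812, 2026.
8. G. D. Celik, L. B. Le and E. Modiano. Scheduling in parallel queues with randomly varying connectivity and switchover delay. arXiv:1008.2347, 2010.
9. M. J. Neely and S. Supittayapornpong. Stochastic optimization for Markov modulated networks with application to delay constrained wireless scheduling. arXiv:0905.4757.
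10. Y. Hong, Q. Xie, Y. Chen and W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*, 2023.
11. P. Gustafson. A guided walk Metropolis algorithm. *Statistics and Computing* 8, 1998.
12. P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability* 10, 2000.
13. Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.
14. D. Hurtado-Lange and I. Grosof. Markov modulated JSQ in heavy traffic via the Poisson equation. arXiv:2603.00387, 2026.

## A Stability of ARE: Proof of Theorem 3

Let $\delta_0=\prod_ld_l^B$, and let $\pi_0$ be the law of the LLE state after one generation step from empty memories. Then $P(\cdot\mid z,n)\ge\delta_0\pi_0$.

Replacing $P$ by $P-\delta_0\pi_0$ on the right of (3) gives a sup-norm contraction with modulus $1-\delta_0$. Its fixed point $V(\cdot,w)$ solves (3) with $g(w)=\delta_0\sum_z\pi_0(z)V(z,w)$. Any other solution can be shifted by a constant to satisfy this normalization, so it has the same maximizers. The contraction property gives
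$$|V(z,w)-V(z,w')|\le\kappa\|w-w'\|_\infty/\delta_0.\tag{16}$$
Averaging (3) over a distribution $\nu$ that certifies $\lambda\in\mathcal C^\epsilon$ gives $g(w)\ge w\cdot\lambda+\epsilon\|w\|_1$.

Consider a period that starts at time $0$ with $Q(0)=w$. Below, $O(1)$ depends on $\tau$ and the switch, but not on $w$ or $\lambda$. Squaring (1) gives
$$\tfrac12\mathbb E\|Q(\tau)\|_2^2-\tfrac12\|w\|_2^2\le\tau\,w\cdot\lambda-\sum_{t<\tau}\mathbb E[w\cdot\hat n(t)]+O(1).$$
ARE attains the maximum in (3), so the sum equals $\tau g(w)+V(Z(0),w)-\mathbb EV(Z(\tau),w)$. By (16), replacing $w$ by $Q(\tau)$ in the last term changes it by $O(1)$. Thus $\Phi(q,z)=\frac12\|q\|_2^2-V(z,q)$ satisfies
$$\mathbb E\Phi(Q(\tau),Z(\tau))-\Phi(w,Z(0))\le-\tau\epsilon\|w\|_1+O(1).$$

The function $\Phi$ is bounded below by (16), so Foster's criterion gives positive recurrence. Summing over periods bounds the average of $\mathbb E\|Q(i\tau)\|_1$ by $O(1)/\epsilon$. The queues change by $O(1)$ within a period, which completes the proof. ∎

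## B Backlog of ARE: Proof of Theorem 4

Let $\delta>0$ be a small universal constant and let $\epsilon\le\delta^3$. Put $p=\epsilon/\delta^2\le\delta$ and $q=\delta p$. All $O(\cdot)$ constants below are universal. Take $B=1$ and four Bernoulli links:

| Link | $A$ | $S$ | $E$ | $F$ |
|---|---|---|---|---|
| Generation probability | $1/2$ | $p$ | $q$ | $1$ |
| Decoherence probability | $1/2$ | $p$ | $1$ | $1$ |

Let $\mathcal L_1=\{A\}$, $\mathcal L_2=\{A,S,E\}$ and $\mathcal L_3=\mathcal L_4=\{F\}$. Let $\mathcal N=\{0,1\}^4$ and $\gamma_r=1$. Requests are Bernoulli with
$$\lambda=\big(\tfrac15,\ (\tfrac13-\sqrt\delta)q,\ \tfrac14,\ \tfrac14\big).$$

*Step 1: type 1 can rarely be served while $S$ is present.* Under any policy, $u_t=\mathbb EZ_S(t)$ satisfies
$$u_{t+1}=p+(1-p)^2(u_t-\mathbb En_2(t)),\qquad0\le\mathbb En_2(t)\le q.\tag{17}$$
So $u_t=\frac12+O(\delta)$ for large $t$.

Put $x_t=\mathbb E[Z_S(t)Z_A(t)]$ and $y_t=\mathbb E[Z_S(t)n_1(t)]$. The state of $S$ changes in a slot with probability $O(\delta)$. Given the past, $Z_A(t+1)$ has mean $\frac12+\frac14Y_A(t)$. Hence $x_{t+1}=\frac14+\frac14(x_t-y_t)+O(\delta)$ for large $t$. The long-run averages therefore satisfy
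$$\bar x=\tfrac13(1-\bar y)+O(\delta).$$
Moreover $\mathbb En_2(t)\le qx_t$, with equality if type 2 is served whenever possible.

Consider the policy that serves type 2 whenever possible, serves type 1 exactly when $Z_A=1$ and $Z_S=0$, and shares $F$ by a fair coin. Its service rates are at least $\frac14-O(\delta)$, $(\frac13-O(\delta))q$, $\frac12$ and $\frac12$. As $\epsilon=\delta q$, we get $\lambda\in\mathcal C^\epsilon$.

By Theorem 3, ARE serves type 2 at rate at least $\lambda_2$. It must therefore have $\bar y=O(\sqrt\delta)$.

*Step 2: when ARE saves an LLE of $A$.* Call a period *holding* if ARE's rule makes no type 1 swap in the state where $A,S,F$ are present and $E$ is absent. We claim that the weights of a holding period satisfy $w_1\le qw_2$.

The contraction of Appendix A preserves monotonicity, so $V$ is nondecreasing in $z$. Let $\Lambda$ be the largest increase in the expected next value of $V$ that comes from leaving one LLE of $A$ in memory.

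That LLE affects the next state with probability $1/4$. It is then used for type 1, kept again, or used for type 2, and the last option requires $E$. Copying the optimal action without that LLE loses at most $w_1$, $\Lambda$ or $w_2$, respectively. Hence
$$\Lambda\le\tfrac14\big(\max\{w_1,\Lambda\}+qw_2\big).$$
Holding requires $w_1\le\Lambda$, and so $w_1\le\Lambda\le qw_2/3$.

*Step 3: the first queue is often long when a holding period starts.* Let $k=\lfloor1/(4p)\rfloor$ and $t_i=i\tau$. Let $I_i$ consist of the $k$ slots before $t_i$. We show that both
$$\mathbb P\big(Z_S(t_i)=1,\ \text{period }i\text{ is not holding}\big)\qquad\text{and}\qquad\frac1k\sum_{t\in I_i}y_t\tag{18}$$
have long-run average $O(\sqrt\delta)$ over $i$.

In each slot, independently of $S$ and of the past, $A$ generates and $E$ does not with probability at least $1/3$. For $t\ge1$ in period $i$, it follows that
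$$y_t\ge\tfrac13\mathbb P\big(Z_S(t)=1,\ \text{period }i\text{ is not holding}\big).$$
Recursion (17) also holds conditionally on $Q(t_i)$ and $Z_S(t_i)$, and it gives $u_{t+1}\ge(1-2p)u_t+(1-\delta)p$. If $Z_S(t_i)=1$, then $S$ is present with conditional probability at least $1/3$ at all later times. This handles the first quantity in (18).

If $\tau\le k$, each slot lies in at most $2k/\tau$ of the windows $I_i$. The second quantity then has average at most $2\bar y$.

Suppose instead that $\tau>k$. From any start, the same recursion makes $S$ present with probability at least $1/15$ once $k/2$ slots have passed. So the fraction of periods that are not holding is $O(\bar y)$. The window $I_i$ lies in period $i-1$, where $y_t\le q+\mathbb P(\text{period }i-1\text{ is not holding})$. This handles the second quantity.

For large $i$, the link $S$ is present throughout $[t_i-k,t_i]$ with probability at least
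$$\tfrac12-O(\delta)-k(p+q)\ge\tfrac14-O(\delta).$$
By Chebyshev's inequality, at least $k/10$ requests of type 1 arrive in $I_i$ with probability $1-O(\delta)$. Now apply (18) and Markov's inequality. With probability at least $1/5$ on average over $i$, these two events occur, period $i$ is holding, and $I_i$ contains at most $k/20$ swaps of type 1. In that case $Q_1(t_i)\ge k/20$, and Step 2 gives
$$Q_2(t_i)\ge\Gamma:=\frac k{20q}\ge\frac{\delta^3}{100\,\epsilon^2}.$$

*Step 4: time averages.* If $\tau\le\Gamma/2$, then $Q_2\ge\Gamma/2$ throughout each such period. Hence $\overline Q\ge\Gamma/10$.

Suppose that $\tau>\Gamma/2$. The arrivals of the preceding slot ensure that $Q_3(t_i)\ne Q_4(t_i)$ with probability at least $3/8$. In that case ARE serves only the longer of these two queues during the period. The other grows at mean rate $1/4$, so $\overline Q\ge3(\tau-1)/64$.

In both cases $\overline Q\ge c/\epsilon^2$ for a universal $c>0$. ∎
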